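# Golden Handcuffs raise order $L\log\log L$ false alarms at worst

Claude

*Autonomous unpublished manuscript*

## Abstract

A pessimistic agent is of little use if its surroundings can frighten it into asking for help indefinitely. The Golden Handcuffs agent of Ebtekar and Cohen has a universal prior that allows a large penalty $-L$, and it hands control to a mentor when its optimal value falls to $-1$. The known bound on these handovers holds in expectation and grows with the complexity of the environment. We study the worst case over all histories with nonnegative rewards. For finitely many actions and a fixed discount factor, we prove two results. (i) *Autonomy:* the trigger holds $O(L\log\log L)$ times on every such history, even in an incomputable environment. (ii) *Tightness:* outside a density-zero set of values of $\lfloor\log L\rfloor$, some history attains this order. The factor $\log\log L$ disappears if the first few actions announce the agent's parameters. With infinitely many actions, no bound independent of the environment exists.

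## 1 Introduction

One way to make a powerful agent safer is to have it step aside when it is unsure. The cost falls on whoever must step in. Ebtekar and Cohen (2026) build such an agent from AIXI (Hutter, 2005). True rewards lie in $[0,1]$, but the prior also allows rewards as low as $-L$, and a mentor takes over whenever the optimal Bayesian value is at most $-1$. They show that the optimizing policy is never the first to bring about a decidable event of complexity below $\log L-O(1)$.

This safety guarantee makes no reference to the environment. Their bound on its cost does: in an environment $\mu$ of prior weight $w_\mu$, with discount factor $\gamma$, the safety trigger holds at most $\frac{L}{1-\gamma}\ln\frac1{w_\mu}$ times in expectation. The last factor is a description length of the whole world, and it is infinite if the world is outside the model class. So we ask: *can a world that never gives a negative reward set off the trigger as often as it likes?*

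With finitely many actions, it cannot. The complexity of the environment can be replaced by the complexity of the agent's own parameters, rounded to powers of two, and the bound then holds on every history (Theorem 1). For fixed $\gamma$, this gives $O(L\log\log L)$. The iterated logarithm is necessary for almost all orders of magnitude of $L$ (Theorem 4). However, an agent that begins by announcing its rounded parameters meets the trigger only $O(L/(1-\gamma))$ times, and no policy can guarantee a smaller order (Corollary 3 and Proposition 5).

For the upper bound, we build a model that takes the probability the prior spends on disasters and reinvests it in the histories that survive a trigger. It gains a fixed factor at each trigger, and universality limits its total gain. For the lower bound, we arrange threats of many sizes so that one budget of probability serves against many values of $L$.

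Section 2 covers earlier work, and Sections 3 and 4 set up the model. Section 5 proves the upper bounds and Section 6 presents the lower bounds. Section 7 discusses consequences and limits, and Section 8 concludes. Appendix A contains the proofs for Section 6.

## 2 Related work

Cohen and Hutter (2020) study a pessimistic Bayesian agent whose probability of querying its mentor tends to zero. Like Ebtekar and Cohen (2026), they assume that the true environment is in the model class. We assume only that its rewards are nonnegative.

For passive one-step prediction, the probability of an unprecedented event after a string $x$ is governed by the ratio $2^{KM(x)-K(x)}$, where $K$ is prefix complexity and $KM$ is a priori complexity. Lempp, Miller, Ng and Turetsky showed, in unpublished work, that this ratio tends to zero along every sequence. Lattimore et al. (2011) deduce that normalized Solomonoff induction learns computable patterns inside arbitrary data. Andreev and Kumok (2014) show that the sum of the ratios can nevertheless diverge. Our lower bound uses their game of weights against flows, including their threat of abandoning a subtree. Divergence alone does not give our result, since the sequence $1/k$ has a divergent sum but only $L$ terms of size at least $1/L$.

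The further ingredient comes from ergodic theory. Assani et al. (2005) show that $\sup_n\frac1n\#\{k: f(T^kx)/k>1/n\}$ can be infinite for integrable $f$, whereas Demeter and Quas (2004) show that it is almost everywhere finite under slightly stronger integrability. Lemma 7 is a finite, quantitative relative of the former result. We borrow the idea of combining many sizes of mass and letting the threshold depend on the location, but give a self-contained construction.

The closest upper bound is due to Bauwens and Kuznetsov (2026). The proof of their Lemma 3.1 shows that the ratio exceeds $2^{-j}$ on $O(j^22^j)$ prefixes of any sequence. Hou (2026) also reports a bound of Milovanov on the sum of squared errors, linear in the complexity of the pattern, which gives $O(4^j)$ for this count. We have not seen its proof, and it may share an idea with our Lemma 2. In the passive setting, we obtain $O(2^j\log j)$ and a matching lower bound for almost all $j$ (Corollary 8). Our main results also handle actions and discounted lookahead, which can change the answer entirely (Proposition 9).

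## 3 Notation

Let $\mathcal A$ be a set of actions, finite except in Proposition 9. Let $\mathcal E$ be a countable set of percepts, each carrying a reward in $[-L,1]$, where $L\ge1$. A history $h$ is a finite sequence of $|h|$ action–percept pairs, and $r(h)$ is its last reward. The empty history is $\varnothing$. We write $\sqsubseteq$ for "is a prefix of" and $\sqsubset$ for "is a proper prefix of". Logarithms are binary.

A percept or history is *clean* if it contains no negative reward. We assume that cleanliness is decidable, that there are two clean percepts $\mathtt 0,\mathtt 1$, and that some percept $\bot$ has reward $-L$. When $L$ varies, only the numerical values of the negative rewards change. The symbols and the prior stay fixed.

A *model* is a function $\nu\ge0$ on histories with $\nu(\varnothing)\le1$ and

$$\nu(h)\ge\sum_{e\in\mathcal E}\nu(hae)\qquad\text{for all }h\text{ and }a.\tag{1}$$

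Here $\nu(h)$ is the probability of the percepts of $h$ when its actions are held fixed. The prior $\xi$ is any lower semicomputable model that dominates every lower semicomputable model up to a constant factor. AIXI's prior is an example. It is positive everywhere. If the models $\nu_z$ are lower semicomputable uniformly in $z$, then dominating $\sum_z2^{-K(z)}\nu_z$ gives

$$\xi(h)\ge c\,2^{-K(z)}\nu_z(h)\qquad\text{for all }z,h.\tag{2}$$

The positive constants $c,C$ may depend on the alphabets, the prior and the reference machine for $K$. They never depend on $L$, $\gamma$ or the history. See Li and Vitányi (2019) for standard facts about $K$ and $KM$.

For a finitely supported function $\rho\ge0$ on histories, its *cover* $\widehat\rho$ is the least function above $\rho$ that satisfies (1). It is computed backwards by

$$\widehat\rho(h)=\max\Big\{\rho(h),\ \max_a\sum_e\widehat\rho(hae)\Big\}.$$

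Covering is monotone, subadditive and positively homogeneous, and $\widehat\rho(h)$ depends only on the values of $\rho$ at extensions of $h$. By covering finite lower approximations of $\xi$, we obtain a computable sequence of finitely supported rational models $\xi_0\le\xi_1\le\cdots$ converging to $\xi$. We call its index the *stage*.

## 4 Agent definition

Fix $\gamma\in(0,1)$. For a policy $\pi$ and $g\sqsupset h$, let $\pi(g\mid h)$ be the product of the probabilities that $\pi$ gives to the actions of $g$ after $h$. Define

$$\widetilde V_\nu^\pi(h):=(1-\gamma)\sum_{g\sqsupset h}\gamma^{|g|-|h|-1}\pi(g\mid h)\,\nu(g)\,r(g),\qquad V_\xi^*(h):=\sup_\pi\frac{\widetilde V^\pi_\xi(h)}{\xi(h)}.$$

This is the value function of Ebtekar and Cohen, in which a model that stops emitting percepts contributes zero reward from then on.

The *safety trigger* holds at $h$ if $V_\xi^*(h)\le-1$. The Golden Handcuffs agent lets a mentor act at every such history, and also during randomly scheduled exploratory rollouts. At all other times it acts $\xi$-optimally. We study

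$$N_{L,\gamma}(h):=\#\{g\sqsubset h:\ V_\xi^*(g)\le-1\},\qquad D(L,\gamma):=\sup_{h\text{ clean}}N_{L,\gamma}(h).$$

Thus $D(L,\gamma)$ bounds the lifetime number of triggers for every mentor and every environment with nonnegative rewards. It is also the best such almost-sure bound, provided rollouts always have positive probability and length. Indeed, any clean history then occurs with positive probability when the mentor replays its actions and the environment replays its percepts.

## 5 Autonomy analysis

Define the *type* of $(L,\gamma)$ to be the pair

$$i:=\Big\lceil\log\frac1{1-\gamma}\Big\rceil,\qquad j:=\lceil\log L\rceil.$$

**Theorem 1 (Autonomy).** *There is a constant $C$ such that for all $(L,\gamma)$, of type $(i,j)$,*

$$D(L,\gamma)\le\frac{16L}{1-\gamma}\big(K(i,j)+C\big)=O\Big(\frac{L}{1-\gamma}\log\log\frac{4L}{1-\gamma}\Big).$$

The proof needs a model that gains on $\xi$ at every trigger. The obstacle is that a history may appear to trigger at one stage and not at the next, while a lower semicomputable model cannot take back probability it has assigned. The next lemma shows that we can afford to pay for every apparent trigger.

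**Lemma 2.** *Let $i\ge1$, $j\ge0$ and $\epsilon:=2^{-i-j-2}$. For each clean $g$, there is a nonnegative function $\nu^g_{i,j}$ on the extensions of $g$ that satisfies (1), is lower semicomputable uniformly in $(g,i,j)$, and has $\nu^g_{i,j}(g)\le\xi(g)$. For all $(L,\gamma)$ of type $(i,j)$ and all clean $h\sqsupseteq g$,*

$$\nu^g_{i,j}(h)\ge\tfrac12(1+\epsilon)^{N_{L,\gamma}(h)-N_{L,\gamma}(g)}\,\xi(h).$$

**Proof.** We first replace the trigger by a computable test. Let $\beta:=1-2^{-i}\ge\gamma$. For clean $h$, put

$$b_s(ha):=\sum_{e\text{ not clean}}\xi_s(hae),\qquad A_s(h):=\min_a\Big(b_s(ha)+\beta\sum_{e\text{ clean}}A_s(hae)\Big),$$

with $A_s=0$ outside the support of $\xi_s$. Backward induction gives $A_s\le\xi_s$ and $A_s\le A_{s+1}$. Call $h$ an *alarm at stage $s$* if

$$\xi_s(h)\le2^{j+1}A_s(h).$$

We claim that if the trigger holds at a clean $h$, then $h$ is an alarm at all sufficiently large stages. Let $\pi_s$ be a deterministic policy that attains the minima above. Unrolling the recursion gives

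$$A_s(h)=\sum_f\beta^{|f|-|h|-1}\pi_s(f\mid h)\,\xi_s(f),$$

where $f$ ranges over the extensions of $h$ whose only negative reward is the last. By (1), each such $f$ and its extensions together contribute at least $-L\gamma^{|f|-|h|-1}\pi_s(f\mid h)\xi_s(f)$ to $\widetilde V^{\pi_s}_{\xi_s}(h)$. All other terms are nonnegative, so $\widetilde V^{\pi_s}_{\xi_s}(h)\ge-LA_s(h)$. Moreover, for every $\pi$ and $n$,

$$\big|\widetilde V^\pi_\xi(h)-\widetilde V^\pi_{\xi_s}(h)\big|\le L\gamma^n+L\sum_{f\sqsupset h,\ |f|\le|h|+n}\big(\xi(f)-\xi_s(f)\big).$$

Because $\mathcal A$ is finite, $\xi$ is summable over these $f$. Hence the left side tends to zero as $s\to\infty$, uniformly in $\pi$. If the trigger holds at $h$, we get

$$-\xi(h)\ge\widetilde V_\xi^{\pi_s}(h)\ge-LA_s(h)-o(1).$$

The claim follows, since $\xi(h)>0$ and $L\le2^j$.

Next, define the potential $\Phi_s:=2\xi_s-\beta A_s$, which lies between $\xi_s$ and $2\xi_s$. For every clean $g$ and every action $a$,

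$$\sum_{e\text{ clean}}\Phi_s(gae)\le2\big(\xi_s(g)-b_s(ga)\big)-\big(A_s(g)-b_s(ga)\big)\le\Phi_s(g)-2^{-i}A_s(g).\tag{3}$$

For clean $h\sqsupseteq g$, let $n_u(g,h)$ count the alarms $f$ at stage $u$ with $g\sqsubseteq f\sqsubset h$, and put

$$\rho^g_s(h):=\max_{u\le s}\,(1+\epsilon)^{n_u(g,h)}\xi_u(h).$$

Set $\rho_s^g=0$ elsewhere. We prove

$$\widehat{\rho^g_s}(g)\le\Phi_s(g)\tag{4}$$

by backward induction on $|g|$, simultaneously for all stages up to any fixed bound. For long enough $g$, both sides vanish. In general, $\rho_s^g(g)=\xi_s(g)\le\Phi_s(g)$, so it remains to bound $\sum_e\widehat{\rho^g_s}(gae)$ for each $a$.

If $g$ is not an alarm at any stage up to $s$, then $\rho^g_s=\rho^{gae}_s$ on the extensions of each clean $gae$. The induction hypothesis and (3) then suffice. Otherwise, let $u\le s$ be the last stage at which $g$ is an alarm. On the extensions of each clean $gae$,

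$$\rho^g_s\le\rho^{gae}_s+\epsilon\,\rho^{gae}_u,$$

because only stages up to $u$ receive an extra factor $1+\epsilon$ from $g$. Taking covers, and using the induction hypothesis at both $s$ and $u$,

$$\begin{aligned}
\sum_e\widehat{\rho^g_s}(gae)&\le\sum_{e\text{ clean}}\big(\Phi_s(gae)+\epsilon\,\Phi_u(gae)\big)\\
&\le\Phi_s(g)-2^{-i}A_s(g)+2\epsilon\,\xi_u(g)&&\text{(by (3))}\\
&\le\Phi_s(g)-2^{-i}A_s(g)+2^{-i}A_u(g)&&\text{(alarm at stage }u)\\
&\le\Phi_s(g).
\end{aligned}$$

This proves (4).

Finally, let $\nu^g_{i,j}:=\frac12\lim_s\widehat{\rho^g_s}$. This is a nondecreasing limit of uniformly computable functions satisfying (1), and (4) gives $\nu^g_{i,j}(g)\le\xi(g)$. By the claim, $n_s(g,h)\ge N_{L,\gamma}(h)-N_{L,\gamma}(g)$ for all large $s$. Letting $s\to\infty$ gives the required lower bound. ∎

**Proof of Theorem 1.** The functions $\nu^\varnothing_{i,j}$ are uniformly lower semicomputable models. For clean $h$, (2) gives

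$$\xi(h)\ge\tfrac c2\,2^{-K(i,j)}(1+\epsilon)^{N_{L,\gamma}(h)}\xi(h).$$

Cancel $\xi(h)$ and take logarithms. The theorem follows from $\log(1+\epsilon)\ge\epsilon\ge(1-\gamma)/(16L)$ and $K(i,j)=O(\log(i+j+1))$. ∎

The term $K(i,j)$ pays for telling the model which agent it faces. That information can be supplied through the history instead. Suppose $|\mathcal A|\ge2$, and fix a decidable prefix-free code that represents each type $(i,j)$ by $O(\log(i+j+1))$ actions.

**Corollary 3.** *There is a constant $C$ such that, if $h$ is clean and its actions begin with the codeword for the type of $(L,\gamma)$, then $N_{L,\gamma}(h)\le CL/(1-\gamma)$.*

**Proof.** Define a single model $\nu$. It equals $\xi$ until the actions complete a codeword. If they complete the codeword for $(i',j')$ at $g$, then on the extensions of $g$ it equals $\nu^g_{i',j'}$, or zero if $g$ is not clean. Since $\nu(g)\le\xi(g)$, this is a lower semicomputable model, so $\xi\ge c\nu$. For the prefix $g$ of $h$ that completes the codeword, Lemma 2 gives $N_{L,\gamma}(h)-N_{L,\gamma}(g)\le\epsilon^{-1}\log(2/c)$. Also $N_{L,\gamma}(g)\le|g|=O(1/\epsilon)$. ∎

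## 6 Tightness analysis

Without an announcement, the iterated logarithm is usually unavoidable.

**Theorem 4 (Tightness).** *There are constants $c,C>0$ with the following property. For every $\gamma$, there is a set $X_\gamma$ of positive integers with $|X_\gamma\cap[1,J]|\le3J^{3/4}+C$ for all $J\ge1$, such that*

$$D(L,\gamma)\ge\frac{cL\log\log L}{1-\gamma}\qquad\text{whenever }L\ge2\text{ and }\lfloor\log L\rfloor\notin X_\gamma.$$

For these $L$, the two theorems match whenever $L\ge4$ and $1/(1-\gamma)\le L$. In particular, for every fixed $\gamma$,

$$0<\limsup_{L\to\infty}\frac{D(L,\gamma)}{L\log\log L}<\infty.$$

Some exceptional set is necessary: for $L=2^{2^n}$, Theorem 1 gives $O(L\log\log\log L)$. The linear part of the bound has no exceptions, even after an announcement.

**Proposition 5.** *There are $c,C>0$ such that for all $\gamma$ and all $L\ge C$, some deterministic computable environment with nonnegative rewards makes the trigger hold at least $cL/(1-\gamma)$ times, whatever actions are taken.*

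All proofs for this section are in Appendix A. Here we describe the two lemmas behind Theorem 4. A *schedule* is a finite sequence $w_1,w_2,\dots$ of positive rationals with sum $1$, together with a set $B$ of indices such that $\sum_{n\in B}w_n\ge1/7$. Write

$$W_{p,n}:=w_p+\dots+w_n,\qquad Z_k(n):=\#\{p\le n:\ W_{p,n}\le k\,w_p\}.$$

Think of $w_p$ as the prior mass of the $p$'th threat along a history. If only the first $n$ threats had any mass, the $p$'th would have conditional probability $w_p/W_{p,n}$ when its turn came. The first lemma forces the universal prior to be about this fearful, for at least one $n\in B$.

**Lemma 6.** *There is an integer $j_0\ge1$ such that, for every schedule and every $\gamma$, there are $n\in B$ and a clean history $h$ with*

$$N_{L,\gamma}(h)\ge\frac{Z_k(n)}{2(1-\gamma)}\qquad\text{whenever }k\ge1\text{ and }L\ge2^{j_0-1}k.$$

For any one $k$, we have $\sum_nw_nZ_k(n)\le k$, so $Z_k$ cannot exceed $7k$ throughout $B$. The second lemma does better by letting $k$ depend on $n$.

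**Lemma 7.** *Let $R\ge1$ be an integer, and let $S\subseteq\{0,\dots,4^R-1\}$ have at least $2^{3R/2}$ elements. There is a schedule such that every $n\in B$ has some $\lambda\in S$ with $Z_{2^{\lambda+1}}(n)\ge2^\lambda R/160$.*

With a single action, the two theorems become a statement about Kolmogorov complexity.

**Corollary 8.** *Let $\Lambda(j)$ be the maximum, over infinite binary sequences, of the number of prefixes $x$ with $K(x)-KM(x)\le j$. Then $\Lambda(j)=O(2^jK(j))$, and $\Lambda(j)=\Theta(2^j\log j)$ for all but $O(J^{3/4})$ of the positive integers $j\le J$.*

Finally, Ebtekar and Cohen allow countably many actions. In that generality, the dependence on the environment cannot be removed.

**Proposition 9.** *If $\mathcal A$ is countably infinite, there is a constant $C$ such that $D(L,\gamma)=\infty$ whenever $\gamma L\ge C$.*

## 7 Discussion

To guard against all predicates of complexity at most $\kappa$, Ebtekar and Cohen take $L=2^{\kappa+O(1)}$. For fixed $\gamma$ and finitely many actions, this costs $O(2^\kappa\log\kappa)$ safety deferrals over the agent's whole life. If the first $O(\log\kappa)$ actions can harmlessly be spent on an announcement, it costs $O(2^\kappa)$. Neither figure depends on who or what generates the observations.

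Their safety theorem says that the trigger holds whenever the stopping probability $M_{\rm stop}(h)$ is at least a constant multiple of $1/L$. Theorem 4 rules out a converse. Stopping probabilities sum to at most one along any history, so for any constant $\vartheta>0$, at most $L/\vartheta$ prefixes have $M_{\rm stop}\ge\vartheta/L$. On the histories of Theorem 4, these account for a vanishing fraction of the triggers.

Our results have limits. They count the steps at which the optimizer is barred from acting, and do not say that it acts well in an incomputable world. The constants depend on the prior and may be large. Theorem 4 concerns worst-case histories, which the agent may follow only with small probability, so it does not bound the agent's expected count from below. We also leave open the exact order of $D$ at exceptional values of $L$, and whether one infinite history can attain order $L\log\log L$ for arbitrarily large $L$.

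## 8 Conclusion

With finitely many actions, the number of false alarms raised by Golden Handcuffs is bounded by the agent's prior and parameters alone. For fixed $\gamma$, the worst case has order $L\log\log L$ at almost all orders of magnitude of $L$, and an initial announcement reduces it to the optimal order $L$. It remains to be seen how much of this survives under computable approximations of the prior.

## Appendix A. Tightness proofs

All the lower bounds use one inequality. Define

$$P^\pi_\nu(h):=(1-\gamma)\sum_{g\sqsupset h\text{ ending in }\bot}\gamma^{|g|-|h|-1}\pi(g\mid h)\,\nu(g).$$

An endless run of $\bot$ that has mass $q$ and starts after $u$ further steps contributes $\gamma^uq$ to this sum. Positive rewards contribute at most $\xi(h)$ to $\widetilde V_\xi^\pi(h)$. Therefore

$$\xi\ge c\nu\quad\Longrightarrow\quad V^*_\xi(h)\le1-\frac{cL}{\xi(h)}\inf_\pi P^\pi_\nu(h).\tag{5}$$

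**Proof of Proposition 5.** Let $\nu$ agree with $\xi$ until it reaches a history $g$ whose percepts are $\mathtt 0^T\mathtt 1$ for some $T\ge1$. From there it ignores the actions, draws $u$ uniformly from $\{0,\dots,2T-1\}$, and emits $\mathtt 0^u\bot^\infty$. This is one lower semicomputable model, so $\xi\ge c\nu$ for some $c$.

Take $L\ge16/c$ and $T:=\lfloor cL/(8(1-\gamma))\rfloor$. Then $T\ge1/(1-\gamma)$, so $\gamma^T\le1/2$. If $h$ extends such a $g$ by fewer than $T$ percepts, all $\mathtt 0$, then for every $\pi$,

$$P^\pi_\nu(h)\ge\frac{\xi(g)}{2T}\sum_{u<T}\gamma^u\ge\frac{\xi(h)}{4T(1-\gamma)}\ge\frac{2\xi(h)}{cL}.$$

By (5), the trigger holds at $h$. So the environment that emits $\mathtt 0^T\mathtt 1\mathtt 0^\infty$ causes at least $T$ triggers. ∎

From now on, fix a default action $\alpha_0$. A percept written without an action is understood to follow $\alpha_0$. Thus binary strings denote clean histories.

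**Proof of Lemma 6.** Enumerate all pairs consisting of a schedule and an integer $\ell\ge1$. Give the $t$'th pair the *anchor* $x_0:=\mathtt 0^t\mathtt 1$. For this pair, define the *children* of a string $x$ to be the pairwise incomparable strings $x\mathtt 0^u\mathtt 1$ with $u\ge\ell$. Put $\sigma_p:=w_1+\dots+w_{p-1}$.

We enumerate from below a function $m$ on binary strings, initially zero. For each pair and each $q\in\{1,\frac12,\frac14,\dots\}$, we start a separate *run* as soon as some stage shows that $\xi(x_0)>q/2$. A run keeps a clock $\theta$, initially $0$, and a chain $x_1,x_2,\dots$, initially empty. While $\theta<1$, it repeats the following steps.

1. Find $n$ with $\sigma_n\le\theta<\sigma_{n+1}$, and extend the chain to length $n$. For each missing $x_p$, choose a child of $x_{p-1}$ not yet used in this run, and add $16qw_p$ to $m(x_p\mathtt 0^{\ell-1})$.
2. If $n\notin B$, set $\theta:=\sigma_{n+1}$.
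3. If $n\in B$, wait for a stage $s$ and an index $1\le p\le n$ with $\xi_s(x_p)>16qW_{p,n}$. Then place a *token* of size $W_{p,n}$ at $x_p$, remove $x_p,\dots,x_n$ from the chain, and add $W_{p,n}$ to $\theta$.

The index $n$ increases at each iteration. Hence every run either exits the loop or waits forever in step 3.

*The total mass is bounded.* Filling each position of the chain for the first time costs a run at most $16q$ in all. Refilling positions $p,\dots,n$ after a removal costs $16qW_{p,n}$. The clock has then advanced by $W_{p,n}$ and is still below $1$, so refills also cost at most $16q$ in all. The values of $q$ used at an anchor sum to at most $4\xi(x_0)$, and the anchors are incomparable. Therefore $\sum_zm(z)\le128$.

*Some run waits forever.* Fix a pair, and consider its run with the largest $q$. This has $q\ge\xi(x_0)$. For each $x_p$ in the current chain, the tokens on extensions of $x_p$ have total size at most $\theta-\sigma_p$. Indeed, there are none when $x_p$ is chosen, and every token advances the clock by its own size.

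Just before a token is placed at $x_p$, we have $\theta-\sigma_p<W_{p,n}$. So just afterwards, the tokens at $x_p$ and its extensions total less than

$$2W_{p,n}<\frac{\xi(x_p)}{8q}.$$

The run never returns to this subtree. Summing over the minimal strings that carry tokens, which are incomparable, shows that all tokens together have size at most $\xi(x_0)/(8q)\le1/8$. Step 2 advances the clock by at most $\sum_{n\notin B}w_n\le6/7$ in all. Since $1/8+6/7<1$, the run cannot exit.

It therefore waits forever at some $n\in B$. Its final chain satisfies

$$\xi(x_p)\le16qW_{p,n}\quad\text{and}\quad m(x_p\mathtt 0^{\ell-1})\ge16qw_p\qquad(1\le p\le n).\tag{6}$$

*The final chain sets off the trigger.* Let $\nu$ be the sum over $z$, with weights $m(z)$, of the environments that ignore the actions and emit $z\bot^\infty$. Then $\nu/128$ is a lower semicomputable model. So $\xi\ge c\nu$, with one $c$ for all pairs.

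Given a schedule and $\gamma$, use the pair with $\ell:=\lceil1/(2(1-\gamma))\rceil$. Bernoulli's inequality gives $\gamma^{\ell-1}\ge1/2$. By (5), (6) and $\xi(x_p\mathtt 0^u)\le\xi(x_p)$,

$$V^*_\xi(x_p\mathtt 0^u)\le1-\frac{cL}{2}\cdot\frac{w_p}{W_{p,n}}\qquad(1\le p\le n,\ 0\le u<\ell).$$

This is at most $-1$ if $W_{p,n}\le kw_p$ and $L\ge4k/c$. These $\ell Z_k(n)$ histories are distinct proper prefixes of $h:=x_n\mathtt 0^\ell$. Any $j_0\ge1$ with $2^{j_0-1}\ge4/c$ completes the proof. ∎

**Proof of Lemma 7.** Write the elements of $S$ in base $4$, and classify them by the parities of their $R$ digits. The largest class gives an integer $\lambda_0$ and a set $Y\subseteq\{0,1\}^R$ with $|Y|\ge2^{R/2}$, such that

$$\lambda_0+2\sum_{r=0}^{R-1}y_r4^r\in S\qquad\text{for all }y\in Y.\tag{7}$$

A *selector of depth $d$* for $Y$ reads bits $u_{R-1},\dots,u_0$ in this order and writes $y_{R-1},\dots,y_0$. Before reading $u_r$, it either fixes $y_r$ or decides to *copy*, setting $y_r=u_r$. On every input, it must copy exactly $d$ times and produce an element of $Y$.

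A selector exists whenever $|Y|>\sum_{p<d}\binom Rp$, by the induction used for the Sauer–Shelah lemma (Sauer, 1972). The case $d=0$ is immediate. If $d\ge1$, then $R\ge1$, and we split $Y$ by its top bit. If one part has more than $\sum_{p<d}\binom{R-1}p$ elements, fix the top bit accordingly and recurse. Otherwise, by Pascal's rule, both parts have more than $\sum_{p<d-1}\binom{R-1}p$ elements. In that case, copy the top bit and recurse with depth $d-1$.

The binary entropy bound gives $\sum_{p\le R/10}\binom Rp\le2^{0.47R}<|Y|$. So there is a selector of depth $d:=\lfloor R/10\rfloor+1$. Let $\lambda(u)\in S$ be the number (7) for its output on input $u$.

*The weights.* Divide $[0,2^{4^R})$ into unit *cells* $[z,z+1)$. Write $z_0,z_1,\dots$ for the binary digits of $z$, starting with the least significant. The *marker* of the cell is the vector $u\in\{0,1\}^R$ with $u_r:=z_{4^r}$. Cut each cell with marker $u$ into $2^{\lambda(u)}$ equal pieces. The weights $w_1,w_2,\dots$ are the lengths of all the pieces, from left to right, normalized to sum to one.

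*Counting.* Fix a cell $z$ with marker $u$, and any piece $n$ in it. Call $v\in\{0,1\}^R$ a *rival at level $r$* if the selector copies $u_r$ on input $u$, the vectors $u$ and $v$ agree above $r$, and $u_r=1$, $v_r=0$. Each copied level $r$ with $u_r=1$ has exactly $2^r$ rivals.

For such a rival, put $\delta(v):=\lambda(u)-\lambda(v)$. The two outputs agree above $r$ and differ at $r$, so $|\delta(v)-2\cdot4^r|\le2(4^r-1)/3$. In particular,

$$4^r<\delta(v)<4^{r+1}.$$

Thus $\delta:=\delta(v)$ is a digit position that is not used by the marker, and exactly $r+1$ marker positions lie below it.

Suppose $z_\delta=1$. Consider the cells $z'$ that agree with $z$ above position $\delta$, have $z'_\delta=0$, and have marker $v$. There are $2^{\delta-r-1}$ of them. Each satisfies $z'<z$ and $z+1-z'\le2^{\delta+1}$, and each is cut into pieces of length $2^{\delta-\lambda(u)}$. Together they contain $2^{\lambda(u)-r-1}$ pieces $p$, all satisfying

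$$\frac{W_{p,n}}{w_p}\le\frac{2^{\delta+1}}{2^{\delta-\lambda(u)}}=2^{\lambda(u)+1}.$$

Different rivals give different cells. Therefore

$$Z_{2^{\lambda(u)+1}}(n)\ge2^{\lambda(u)}F(z),\qquad\text{where}\quad F(z):=\sum_r\ \sum_{v\text{ rival at level }r}2^{-r-1}z_{\delta(v)}.$$

*Choosing $B$.* Let $z$ be uniformly random. Given $u$, each $z_{\delta(v)}$ is a fair bit. So each copied level with $u_r=1$ contributes $1/4$ to $F$ in conditional expectation, and never more than $1/2$. The decision to copy $u_r$ is independent of $u_r$, so the expected number of such levels is $d/2$. Hence $\mathbb E F=d/8$ and $F\le d/2$, which give

$$\mathbb P(F\ge d/16)\ge\frac{1/8-1/16}{1/2-1/16}=\frac17.$$

Let $B$ consist of the pieces in cells with $F\ge d/16$. Since $d/16\ge R/160$, this schedule has the required property. ∎

**Proof of Theorem 4.** Put $c:=2^{-j_0}/1280$. Let $X_\gamma$ be the set of $j\ge1$ for which some $L\in[2^j,2^{j+1})$ violates the claimed lower bound. Given an integer $J\ge1$, take the least $R$ with $4^R>J$, and let

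$$S:=\{j-j_0:\ j\in X_\gamma,\ j_0\le j\le J\}.$$

Suppose $|S|\ge2^{3R/2}$. Apply Lemma 6 to the schedule from Lemma 7, taking $k=2^{\lambda+1}$ for the $\lambda$ that belongs to the resulting $n$. Then $j:=\lambda+j_0$ lies in $X_\gamma$, and yet every $L\in[2^j,2^{j+1})$ satisfies

$$D(L,\gamma)\ge\frac{2^{j-j_0}R}{320(1-\gamma)}=\frac{c\cdot2^{j+1}\cdot2R}{1-\gamma}\ge\frac{cL\log\log L}{1-\gamma},$$

because $\log\log L\le\log(J+1)\le2R$. This is a contradiction. Since $4^R\le4J$, we conclude that $|X_\gamma\cap[1,J]|\le j_0+(4J)^{3/4}\le j_0+3J^{3/4}$. ∎

**Proof of Corollary 8.** Take one action, $\gamma=1/2$, and percepts $\mathtt 0,\mathtt 1,\bot$ with rewards $0,0,-L$. On binary strings $x$, universality makes $\xi(x)$ equal to $2^{-KM(x)}$ up to constant factors, and $V^*_\xi(x)=-LP_\xi(x)/\xi(x)$.

The function $P_\xi$ is lower semicomputable. With $x,y,z$ ranging over binary strings,

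$$\sum_xP_\xi(x)\le\sum_{x,y}2^{-|y|}\xi(xy\bot)\le2\sum_z\xi(z\bot)\le2.$$

So the coding theorem gives $P_\xi(x)=O(2^{-K(x)})$. The reverse inequality follows by dominating the model that emits $z\bot^\infty$ with probability $2^{-K(z)}$. Hence, for some integer $C$ and all $j\ge C$,

$$D(2^{j-C},\tfrac12)\le\Lambda(j)\le D(2^{j+C},\tfrac12).$$

Now apply Theorems 1 and 4. ∎

**Proof of Proposition 9.** List the actions as $\alpha_0,\alpha_1,\dots$, and fix $n\ge1$. A *trial* $(g,q)$ consists of a clean history $g$ and a positive rational *budget* $q$. For $1\le p\le n$, put $x_p:=g\mathtt 0^p$ and $q_p:=2^{-p}q$. The trial *fails* if $\xi(x_p)>4q_p$ for some $p$. In that case, let $s^*$ be the first stage that shows this, and let $p^*$ be the least witness at that stage. The *successors* of a failed trial are the trials $(x_p\mathtt 1\,\alpha_{s^*}\mathtt 0,\ q_p)$ with $p<p^*$.

Each trial defines a randomized program that acts as an environment from $g$ onward. It picks $p$ with probability $2^{-p}$, and stops with the remaining probability. It then tries to emit $\mathtt 0^p\mathtt 1$. If it meets an action other than $\alpha_0$ while doing so, it emits $\bot$ forever instead. Having reached $x_p\mathtt 1$, it responds to the next action $\alpha_s$ as follows.

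- If no failure is visible at stage $s$, it emits $\bot$ forever.
- If $s=s^*$ and $p<p^*$, it emits $\mathtt 0$ and runs the program of the corresponding successor.
- Otherwise, it stops.

For each $n$, and each $q\in\{1,\frac12,\dots\}$ with $q<2\xi(\mathtt 0^n\mathtt 1)$, give weight $q$ to the environment that emits $\mathtt 0^n\mathtt 1$ and then runs the trial $(\mathtt 0^n\mathtt 1,q)$. The weighted sum $\nu$ is lower semicomputable and has total mass at most $4$, so $\xi\ge c\nu$. Within each summand, every descendant trial is reached with mass equal to its budget.

Fix $n$ and take the largest such $q$, so that $q\ge\xi(\mathtt 0^n\mathtt 1)$. Suppose this trial and all its descendants fail. A failed trial with budget $q'$ passes on all but $2q'_{p^*}\ge2^{1-n}q'$ of it. The total budget of a generation thus decays geometrically, and the amounts $2q'_{p^*}$ sum to $q$ over all these trials. Their histories $x_{p^*}$ therefore have total $\xi$-mass at least $2q$. But these histories are pairwise incomparable, and any two of them first differ in a percept. By (1), their total mass is at most $\xi(\mathtt 0^n\mathtt 1)\le q$, a contradiction.

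So some trial $(g,q')$ never fails. At its history $x_p$, mass $q'_p$ leads to $\bot$ forever, either at once or one step later, whatever the policy does. Hence $P_\nu^\pi(x_p)\ge\gamma q'_p\ge\gamma\xi(x_p)/4$ for every $\pi$. If $\gamma L\ge8/c$, then (5) shows that the trigger holds at all of $x_1\sqsubset\dots\sqsubset x_n$. Since $n$ was arbitrary, $D(L,\gamma)=\infty$. ∎
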